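# Adaptive Double Machine Learning for Inverse Problems via Saddle-Point Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of choosing nuisance learners from a library when the nuisances solve inverse problems, as in nonparametric instrumental variables and proximal causal inference. For regression nuisances, cross-validating each nuisance by its own loss preserves the product-rate remainder of double machine learning. This principle fails for inverse problems, and we identify its replacement. We prove: (i) that every rule which selects or stacks the two nuisances separately has first-order worst-case drift; (ii) an oracle inequality for a joint rule, a saddle value of the held-out score penalized by two Riesz risks, which restores a product remainder for arbitrary bounded learners; (iii) the minimax rate of selection, up to universal constants; and (iv) valid inference after selection. The rule uses a tuning constant that cannot be dispensed with: over all libraries of fixed size satisfying a mixed product-rate condition, the minimax rate is $n^{-3/8}$.

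**Keywords:** Double Machine Learning; Ill-Posed Inverse Problems; Model Selection; Oracle Inequalities; Minimax Lower Bounds. **JEL Classification:** C14, C26, C52.

## 1 Introduction

Double/debiased machine learning (DML) delivers $\sqrt n$ inference when the product of two nuisance errors is negligible (Chernozhukov et al., 2018). Since the researcher rarely knows which learners achieve this, they must be chosen from the data. Çetin (2026) treats linear functionals of a regression. He selects the regression by prediction loss and the Riesz representer by held-out Riesz risk. Each loss equals a squared $L^2$ error up to an additive constant, so two separate searches nearly minimize the product. He leaves the extension to ill-posed problems open.

In nonparametric instrumental variables (NPIV) and proximal inference, the nuisances $h_0$ and $q_0$ solve equations involving an unknown operator $T$ and its adjoint. A candidate $h$ has a *strong error* $s=\|h-h_0\|$ and a *weak error* $w=\|T(h-h_0)\|$. A candidate $q$ has analogous errors $s'$ and $w'$. The drift of the orthogonal score is at most $\min(ws',sw')$ (Chernozhukov, Newey and Singh, 2023; Bennett et al., 2023). Weak errors can be estimated with the help of first-stage regressions, but no general held-out loss reveals strong errors. It is therefore unclear whether a library that contains a good pair can be used to obtain a good estimate.

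Recent work addresses parts of this question. Li et al. (2024) and Ghassami, Robins and Rotnitzky (2025) analyze validation for a single ill-posed regression. Tan and Syrgkanis (2026) tune Tikhonov estimators by a discrepancy principle and obtain doubly robust inference, using source conditions and the structure of the regularization path. For Bellman equations, van der Laan, Syrgkanis and Kallus (2026) select an occupancy ratio and then a value function, with a remainder that is second order in the approximation errors. Cui and Tchetgen Tchetgen (2024) select regression nuisances by the sensitivity of the estimate to changing one learner at a time. Structure-agnostic lower bounds originate with Balakrishnan, Kennedy and Wasserman (2023); see Gu et al. (2026) and Hu and Simchi-Levi (2026) for black-box learner classes in the partially linear model. To our knowledge, the rate attainable from arbitrary libraries in a general linear inverse problem has not been determined.

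We determine it here. Each library has $M$ candidates, and each candidate comes with a fitted first stage, of accuracy $\eta$ in one library and $\eta'$ in the other. Suppose that some unknown pair has errors $(s,w)$ and $(s',w')$. Apart from a sampling term $\sqrt{\log M/n}$, the errors are as follows.

| Procedure | Order of error | If all six errors are $n^{-1/3}$ |
|---|---|---|
| Oracle that knows the pair | at most $\min(ws',sw')$ | $n^{-2/3}$ |
| Best separate selection | $\min(w+\eta,\ w'+\eta')$ | $n^{-1/3}$ |
| Best estimator without first stages | $w+w'$ | $n^{-1/3}$ |
| Best estimator with first stages | $\min\{(w+\eta)s',w'\}+\min\{(w'+\eta')s,w\}$ | $n^{-2/3}$ |

The last three rows are our results, and each has matching upper and lower bounds. Orthogonality survives selection if the rule uses first-stage fits and examines both libraries together. Dropping either feature makes the worst-case error first order.

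Our estimator combines several existing ideas. Its penalties are Riesz risks (Chernozhukov et al., 2024), or equivalently the adversarial loss of Dikkala et al. (2020), with test functions formed from pairs of candidates in the spirit of Yatracos (1985). Without penalties, its two saddle values are those of the minimax value interval of Jiang and Huang (2020). Yang et al. (2020) study Lagrangians with penalties on the nuisances themselves, whereas we penalize estimated weak errors. The lower bounds hide latent variables behind a random labeling, a device used in offline reinforcement learning by Foster et al. (2022).

Section 2 sets up the problem and Section 3 defines the estimator. Section 4 gives the finite-sample and minimax theory, Section 5 treats inference, and Section 6 concludes. Proofs are in Appendix A.

## 2 General Framework

### 2.1 Setup and notation

An observation $W\sim P$ contains a scalar signal $U$ and variables $X$ and $Z$, which may overlap. Norms and inner products are those of $L^2(P)$. Let $m(W,h)$ and $A(W,h)$ be known maps, linear and mean-square continuous in $h\in L^2(P_X)$. Put
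$$g_0(Z)=\mathbb E[U\mid Z],\qquad (Th)(Z)=\mathbb E[A(W,h)\mid Z].$$
Let $\alpha_0$ be the Riesz representer of $h\mapsto\mathbb E[m(W,h)]$. The *primal* and *dual* nuisances, and the target, are defined by
$$Th_0=g_0,\qquad T^*q_0=\alpha_0,\qquad \theta_0=\mathbb E[m(W,h_0)].\tag{1}$$
The dual equation is the usual necessary condition for $\sqrt n$ estimability (Severini and Tripathi, 2012). The solutions need not be unique, since $\theta_0=\langle q_0,g_0\rangle$ for any of them. We fix one pair $(h_0,q_0)$.

### 2.2 The orthogonal score

Define
$$\phi(W;h,q)=m(W,h)+q(Z)\{U-A(W,h)\},\qquad \Theta(h,q)=\mathbb E[\phi(W;h,q)].$$
By (1), $\Theta(h,q)=\langle q_0,Th\rangle-\langle q,T(h-h_0)\rangle$. This gives the known mixed-bias identity (Ghassami et al., 2022; Bennett et al., 2023),
$$\Theta(h,q)-\theta_0=-\langle T(h-h_0),\,q-q_0\rangle.\tag{2}$$

### 2.3 Examples

**NPIV.** Take $A(W,h)=h(X)$ and $U=Y$, with instrument $Z$ (Newey and Powell, 2003).

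**Proximal inference.** For a binary treatment $D$, take $A(W,h)=Dh(X)$, $U=DY$ and $m(W,h)=h(X)$. Here $X$ and $Z$ contain the covariates together with the outcome proxy and the treatment proxy, respectively (Cui et al., 2024).

**Regression.** If $X=Z$ and $A(W,h)=h(X)$, then $T$ is the identity, $h_0=g_0$ and $q_0=\alpha_0$. This is the scalar setting of Çetin (2026).

## 3 The saddle-point algorithm

### 3.1 Libraries of learners

The primal library is $(h_j,g_j)_{j\le M}$, where $h_j$ is a candidate for $h_0$ and the *first stage* $g_j$ estimates $Th_j$. The dual library is $(q_k,\alpha_k)_{k\le M}$, where $\alpha_k$ estimates $T^*q_k$. Fitting a first stage is an ordinary regression or Riesz regression, so it can be tuned by ordinary cross-validation.

The libraries are trained on a separate sample and treated as fixed. We write $P_n$ for the average over $n$ held-out i.i.d. observations. The errors are
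$$s_j=\|h_j-h_0\|,\qquad w_j=\|Th_j-g_0\|,\qquad \eta=\max_j\|g_j-Th_j\|,$$
$$s_k'=\|q_k-q_0\|,\qquad w_k'=\|T^*q_k-\alpha_0\|,\qquad \eta'=\max_k\|\alpha_k-T^*q_k\|.$$
Let $\phi_{jk}=\phi(\cdot;h_j,q_k)$, $\Theta_{jk}=P\phi_{jk}$ and $\widehat\Theta_{jk}=P_n\phi_{jk}$. By (2),
$$|\Theta_{jk}-\theta_0|\le\min(w_js_k',\ s_jw_k').\tag{3}$$

### 3.2 Separate vs. joint selection

**Definition 1 (Separate rules).** A *separate rule* returns a linear combination $\hat h$ of the $h_j$ and a linear combination $\hat q$ of the $q_k$. The weights of $\hat h$ may depend arbitrarily on the held-out data and the primal library. The weights of $\hat q$ may depend arbitrarily on the held-out data and the dual library.

The definition covers selection or stacking by any pair of losses. Çetin's decoupled procedure has two features: it allows every pair in the product library, and it makes the two choices separately. We keep the first feature and give up the second.

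*Intuition.* Suppose each library has two candidates. The first has error $n^{-1/3}$ along a leading singular function of $T$. The second has error $n^{-1/20}$ along a singular function whose singular value is $n^{-3/10}$. The second has the smaller weak error, so validation by weak error picks it in both libraries. That pair has drift $n^{-2/5}$, while the rejected pair has drift of order $n^{-2/3}$.

### 3.3 Held-out Riesz risk of the residuals

The residual $g_0-Th_j$ is the Riesz representer of $f\mapsto\mathbb E[f(Z)\{U-A(W,h_j)\}]$, and its minimal Riesz risk is $-w_j^2$. Differences of first stages are natural candidates for this representer. We therefore define
$$\widehat D_j=\max_{f\in\{g_l-g_j:\ l\le M\}}P_n\big[2f(Z)\{U-A(W,h_j)\}-f(Z)^2\big],$$
$$\widehat D_k'=\max_{f\in\{\alpha_l-\alpha_k:\ l\le M\}}P_n\big[2\{m(W,f)-q_k(Z)A(W,f)\}-f(X)^2\big].$$
Both are nonnegative, because $f=0$ is allowed. Their minimizers $\tilde j$ and $\tilde k$ form a separate rule.

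### 3.4 The estimator

By (3), the row of $(\Theta_{jk})$ belonging to a strongly accurate $h_j$ is close to $\theta_0$ in every column with small weak error. The same holds with rows and columns exchanged. A saddle value finds this common level without identifying the row or the column. For $\lambda,\lambda'\ge0$, let
$$\begin{aligned}\hat\theta^+(\lambda,\lambda')&=\min_j\max_k\{\widehat\Theta_{jk}+\lambda\widehat D_j-\lambda'\widehat D_k'\},\\ \hat\theta^-(\lambda,\lambda')&=\max_j\min_k\{\widehat\Theta_{jk}-\lambda\widehat D_j+\lambda'\widehat D_k'\}.\end{aligned}\tag{4}$$

**Definition 2 (Penalty path).** A nonempty set $\Lambda\subset[0,\infty)^2$ is a *penalty path* if $(\lambda-\mu)(\lambda'-\mu')\le0$ for all $(\lambda,\lambda'),(\mu,\mu')\in\Lambda$.

Single points are penalty paths. So are the hyperbolas $\Lambda_\tau=\{\lambda\lambda'=\tau^2\}$ for $\tau>0$. The default is $\Lambda_1$.

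**Algorithm 1 (Saddle-point cross-validation).**

1. Fit both libraries, including first stages, on the training sample.
2. Compute $\widehat\Theta_{jk}$, $\widehat D_j$ and $\widehat D_k'$ on the held-out sample.
3. Return
$$\hat\theta=\sup_{(\lambda,\lambda')\in\Lambda}\min\{\hat\theta^+(\lambda,\lambda'),\ \hat\theta^-(\lambda,\lambda')\}.$$

Along $\Lambda_\tau$, $\hat\theta^+$ is nondecreasing in $\lambda$ and $\hat\theta^-$ is nonincreasing, so Step 3 is a one-dimensional search. Selection and evaluation share the held-out sample.

## 4 Finite-sample and minimax theory

### 4.1 Assumptions

**Assumption 1 (Boundedness and continuity).** There is $B\ge1$ such that:

(a) equations (1) have solutions $h_0$ and $q_0$;

(b) $U$, $h_0$, $q_0$ and all library functions are bounded by $B$ in absolute value;

(c) for $\ell\in\{m,A\}$ and all $f$, we have $\|\ell(\cdot,f)\|\le B\|f\|$ and $\|\ell(\cdot,f)\|_\infty\le B\|f\|_\infty$.

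No further source condition is imposed, and no structure on the learners. Constants $c,C>0$ depend only on $B$ unless stated otherwise. For $\zeta\in(0,1)$, write
$$t=\sqrt{\log(2M/\zeta)/n},\qquad \bar w_j=w_j+t,\qquad \bar w_k'=w_k'+t,\qquad \Xi_n=\max_{j,k}|(P_n-P)\phi_{jk}|.$$
By Hoeffding's inequality, $\Xi_n\le Ct$ with probability at least $1-\zeta$.

### 4.2 Oracle inequality

**Lemma 1 (Riesz risk brackets the weak error).** *Under Assumption 1, with probability at least $1-\zeta$, for all $j$ and $l$,*
$$\widehat D_j\le C\bar w_j^2,\qquad w_j\le C\big(\widehat D_j^{1/2}+\bar w_l+\eta\big),$$
*and the same inequalities hold for the primed quantities.*

*Proof.* See Appendix A.1. □

**Theorem 1 (Oracle inequality).** *Under Assumption 1, on the event of Lemma 1, every penalty path satisfies*
$$|\hat\theta-\theta_0|\le\Xi_n+C\min_{j,k}\ \inf_{(\lambda,\lambda')\in\Lambda}\mathcal E_{jk}(\lambda,\lambda'),\tag{5}$$
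*where, with division by zero read as $+\infty$,*
$$\mathcal E_{jk}=\lambda\bar w_j^2+\lambda'\bar w_k'^2+\min\Big\{(\bar w_j+\eta)s_k'+\frac{s_k'^2}{\lambda},\ w_k'\Big\}+\min\Big\{(\bar w_k'+\eta')s_j+\frac{s_j^2}{\lambda'},\ w_j\Big\}.$$
*For $\Lambda=\Lambda_\tau$, put $e_j=\bar w_j+s_j/\tau$ and $e_k'=\bar w_k'+s_k'/\tau$. Then*
$$|\hat\theta-\theta_0|\le\Xi_n+C\min_{j,k}r_{jk}(\tau),\qquad r_{jk}(\tau)=\tau e_je_k'+\eta s_k'+\eta's_j.\tag{6}$$

*Proof.* See Appendix A.2. □

Since $w_j\le Bs_j$ and $w_k'\le Bs_k'$, the default $\tau=1$ gives
$$|\hat\theta-\theta_0|\le\Xi_n+C\min_{j,k}\big\{(s_j+t)(s_k'+t)+\eta s_k'+\eta's_j\big\}.\tag{7}$$
The remainder is second order, and the estimator needs no knowledge of any error.

**Remark 1 (Slow strong rates).** Larger $\tau$ handles strong errors slower than $n^{-1/4}$. Suppose that bounds $a\ge\bar w_j+\eta$ and $a'\ge\bar w_k'+\eta'$ are known, and take $\tau=n^{-1/2}/(aa')$. Expanding (6) shows that $r_{jk}=O(n^{-1/2})$ whenever $as_k'+a's_j=O(n^{-1/2})$. The strong errors need not be known.

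**Remark 2 (Reporting a pair).** Let $(\hat j,\hat k)$ minimize $|\widehat\Theta_{jk}-\hat\theta|$. Its drift is at most $2\Xi_n+2|\hat\theta-\theta_0|+\min_{j,k}|\Theta_{jk}-\theta_0|$. By (3), this jointly selected pair obeys the bound (5) up to a constant factor.

### 4.3 The minimax rate of selection

The lower bounds are proved in one NPIV problem:
$$W=(X,Z,U,V)\in[0,1]^2\times[-1,1]^2,\qquad A(W,h)=h(X),\qquad m(W,h)=Vh(X).\tag{8}$$
If $V=\pm1$ labels two equally large groups, $2\theta_0$ is the difference between the group means of the structural function.

An *instance* is a law $P$ together with two libraries of size $M$, satisfying Assumption 1 with $B=1$. An estimator may use the data and the library functions in any way, including by training new learners. For a class $\mathcal C$ of instances, define the minimax error
$$\mathfrak M_n(\mathcal C)=\inf\Big\{r:\ \sup_{\mathcal C}\Pr(|\check\theta-\theta_0|>r)\le\tfrac14\ \text{for some estimator }\check\theta\Big\}.$$
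Fix budgets $0\le w\le s\le1$, $0\le w'\le s'\le1$ and $\eta,\eta'\in[0,1]$. Let $\mathcal C$ consist of the instances in which the first-stage errors are at most $\eta$ and $\eta'$, and some pair satisfies $s_j\le s$, $w_j\le w$, $s_k'\le s'$ and $w_k'\le w'$.

**Theorem 2 (Minimax rate).** *For $2\le M\le e^n$ and all budgets, up to universal constants,*
$$\mathfrak M_n(\mathcal C)\asymp\sqrt{\frac{\log M}{n}}+\min\{(w+\eta)s',\ w'\}+\min\{(w'+\eta')s,\ w\}.$$
*Algorithm 1 attains this rate with penalties determined by the budgets. The default $\Lambda_1$ attains it simultaneously over all classes with $w=s$ and $w'=s'$.*

*Proof.* See Appendix A.4. □

Three consequences distinguish inverse problems from regression.

1. **First stages are indispensable.** Without them we have $g_j=\alpha_k=0$ and $\eta=\eta'=1$, and the rate is $\sqrt{\log M/n}+w+w'$. The term $w'$ remains even if one of only two primal candidates is exactly right.
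2. **Both mixed products matter.** Let $w=w'=n^{-2/5}$, $s=n^{-1/5}$ and $s'=n^{-1/20}$, with exact first stages. The oracle has drift at most $n^{-3/5}$, yet no estimator improves on $n^{-9/20}$. Robustness to which equation is better posed (Bennett et al., 2023) therefore does not survive selection among black boxes.
3. **Library size has a first-order cost.** The term $\sqrt{\log M/n}$ is present even when all six budgets vanish. In regression, selection from libraries containing exact candidates adds drift of order at most $\log M/n$.

### 4.4 Separate selection is first order

**Theorem 3 (Drift of separate rules).** *Let $M\ge4$. For every $n$, all budgets and every separate rule, some instance in $\mathcal C$ satisfies*
$$\Pr\Big(|\Theta(\hat h,\hat q)-\theta_0|\ge c\min(w+\eta,\ w'+\eta')\Big)\ge\tfrac25.$$
*Conversely, on every instance in $\mathcal C$, with probability at least $1-\zeta$,*
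$$|\Theta_{\tilde j\tilde k}-\theta_0|\le C\{\min(w+\eta,\ w'+\eta')+t\}.$$

*Proof.* See Appendix A.5. □

For a $\sqrt n$ guarantee, a separate rule thus needs a parametric weak rate for one nuisance. Neither a better loss nor exact first stages can remove this requirement.

**Remark 3 (Completeness does not help).** If all budgets are positive, the lower bounds in Theorems 2 and 3 persist when $T$ and $T^*$ must be injective. The operators used in the proofs are either injective or of finite rank. In the second case, mix in, with probability $\varepsilon$, an observation with $X=Z$ uniform, $U=h_0(X)$ and $V=q_0(Z)$. The operator becomes $(1-\varepsilon)T+\varepsilon I$, which is invertible for small $\varepsilon>0$. The solutions are unchanged, and the errors, target and sample law move arbitrarily little. The constructions leave slack in the weak and first-stage budgets.

### 4.5 The tuning constant cannot be removed

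Let $\mathcal U_n$ consist of all instances of (8) in which some pair satisfies the mixed product-rate condition
$$(w_j+\eta)s_k'+(w_k'+\eta')s_j\le n^{-1/2}.$$
For fixed $M$, Theorem 1 gives a $\sqrt n$ rate on each such instance if the penalties are chosen with knowledge of the error sizes. No single estimator achieves this on all of them.

**Theorem 4 (Price of unknown ill-posedness).** *For fixed $M\ge2$,*
$$\mathfrak M_n(\mathcal U_n)\asymp n^{-3/8},$$
*with constants depending on $M$. Algorithm 1 with $\tau=n^{1/8}$ attains this rate. The lower bound holds with exact first stages.*

*Proof.* See Appendix A.6. □

## 5 Asymptotic inference

Now let the libraries, $M$ and $\tau\ge1$ vary with $n$, and use $\Lambda_\tau$. Evaluate $t$ at any fixed $\zeta$. Write $\phi_0=\phi(\cdot;h_0,q_0)$ and $\sigma_0^2=\operatorname{Var}(\phi_0)$. Let $\hat\sigma_{jk}^2$ be the sample variance of $\phi_{jk}$. Let $\omega(\varrho)$ be the largest strong error among the candidates, in either library, whose weak error is at most $\varrho$.

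**Theorem 5 (Inference after selection).** *Suppose Assumption 1 holds with fixed $B$, $\log M=o(\sqrt n)$, and some pair satisfies $r_{j^*k^*}(\tau)=o(n^{-1/2})$.*

*(i) If $\max_{j,k}\operatorname{Var}(\phi_{jk})$ is bounded away from zero, then*
$$\hat\theta\pm2\max_{j,k}\hat\sigma_{jk}\sqrt{\log(2M^2/\delta)/n}$$
*has asymptotic coverage at least $1-\delta$. The law $P$ may vary with $n$.*

*(ii) Let $P$ be fixed with $\sigma_0>0$. Suppose that some $\varrho_n\le1$ satisfies*
$$\sqrt{e_{j^*}+e_{k^*}'}+\eta+\eta'=o(\varrho_n),\qquad \omega(\varrho_n)\sqrt{\log 2M}\to0.\tag{9}$$
*Then*
$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\{\phi_0(W_i)-\theta_0\}+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma_0^2),$$
*and $\hat\sigma_{\tilde j\tilde k}\to_p\sigma_0$.*

*Proof.* See Appendix A.7. □

Part (i) does not require the nuisances to be identified. Part (ii) gives the limit of the infeasible estimator that knows $h_0$ and $q_0$, so the usual Wald interval is valid.

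**Remark 4 (Verifying the condition).** Suppose $M$ is fixed, $T$ and $T^*$ are injective, and the candidates lie in fixed $L^2$-compact sets. A subsequence argument gives $\omega(\varrho)\to0$ as $\varrho\to0$, uniformly in $n$. Condition (9) then holds, with $\varrho_n\to0$ slowly, as soon as $e_{j^*}+e_{k^*}'+\eta+\eta'\to0$. In particular, the default estimator is asymptotically normal if one candidate in each library, and all first stages, have error $o(n^{-1/4})$.

**Remark 5 (Cross-fitting).** With a fixed number $L$ of folds of size $n$, run Algorithm 1 on each fold and average. If the hypotheses of part (ii) hold in probability for the trained libraries, apply it conditionally along almost surely convergent subsequences. The $L$ expansions add, and the asymptotic variance is $\sigma_0^2/(Ln)$.

## 6 Conclusion

Separate cross-validation of the two nuisances preserves the product remainder in regression problems, but no separate rule does so in general inverse problems. A penalized saddle value of the held-out scores restores a product remainder and, with suitable penalties, is minimax. Beyond the candidates themselves, it needs one first-stage fit for each.

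The analysis has three limitations. It assumes bounded variables. The lower bounds are worst-case statements for problem (8), so structured operators or structured libraries may allow faster rates. Finally, we have not studied the numerical performance of the estimator.

## A Proofs

### A.1 Proof of Lemma 1

**Step 1: Concentration.** Let $\rho_j=g_0-Th_j$, so that $\|\rho_j\|=w_j$. For $f=g_l-g_j$, let $L_f$ be the variable averaged in the definition of $\widehat D_j$. Then
$$PL_f=2\langle f,\rho_j\rangle-\|f\|^2,\qquad |L_f|\le C,\qquad PL_f^2\le C\|f\|^2.$$
By Assumption 1(c), the same statements hold for the dual variables, with $\alpha_0-T^*q_k$ in place of $\rho_j$. Apply Bernstein's inequality to these $2M^2$ variables, and note that $\log(4M^2/\zeta)\le2nt^2$. With probability at least $1-\zeta$, all of them satisfy
$$|(P_n-P)L_f|\le C(t\|f\|+t^2)\le\tfrac12\|f\|^2+Ct^2.$$

**Step 2: Upper bound.** On this event,
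$$P_nL_f\le2w_j\|f\|-\tfrac12\|f\|^2+Ct^2\le2w_j^2+Ct^2.$$

**Step 3: Lower bound.** Write $f=\rho_j+d$, where $d=(g_l-g_0)-(g_j-Th_j)$. Then $\|d\|\le w_l+2\eta$, and
$$\begin{aligned}\widehat D_j&\ge2\langle f,\rho_j\rangle-\tfrac32\|f\|^2-Ct^2\\&=\tfrac12w_j^2-\langle d,\rho_j\rangle-\tfrac32\|d\|^2-Ct^2\\&\ge\tfrac14w_j^2-\tfrac52\|d\|^2-Ct^2.\end{aligned}$$
Rearranging gives the second inequality. The dual argument is identical. □

### A.2 Proof of Theorem 1

Fix any pair $(j^*,k^*)$ and any $(\lambda,\lambda')\in\Lambda$.

**Step 1: A deterministic inequality.** For $\vartheta\in\mathbb R$, put
$$\Delta=\lambda\widehat D_{j^*}+\max_k\{|\widehat\Theta_{j^*k}-\vartheta|-\lambda'\widehat D_k'\},\qquad \Delta'=\lambda'\widehat D_{k^*}'+\max_j\{|\widehat\Theta_{jk^*}-\vartheta|-\lambda\widehat D_j\}.$$
We claim that
$$|\hat\theta-\vartheta|\le\max(\Delta,\Delta').\tag{10}$$
Restricting the outer optimization in (4) to $j^*$, or the inner one to $k^*$, gives
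$$\vartheta-\Delta'\le\hat\theta^+(\lambda,\lambda')\le\vartheta+\Delta,\qquad \vartheta-\Delta\le\hat\theta^-(\lambda,\lambda')\le\vartheta+\Delta'.$$
It remains to show that $\hat\theta$ lies between these two saddle values. By definition it is at least the smaller one.

Take any $(\mu,\mu')\in\Lambda$ and recall that $\widehat D_j,\widehat D_k'\ge0$. If $\mu\le\lambda$ and $\mu'\ge\lambda'$, then $\hat\theta^+(\mu,\mu')\le\hat\theta^+(\lambda,\lambda')$. Otherwise Definition 2 gives $\mu\ge\lambda$ and $\mu'\le\lambda'$, and then $\hat\theta^-(\mu,\mu')\le\hat\theta^-(\lambda,\lambda')$. Hence $\hat\theta$ is at most the larger saddle value, which proves (10).

**Step 2: Drift along one row.** By (3), Lemma 1 and $s_k'\le2B$, for every $k$,
$$|\Theta_{j^*k}-\theta_0|\le C\min\Big\{s_{j^*}\big((\widehat D_k')^{1/2}+\bar w_{k^*}'+\eta'\big),\ w_{j^*}\Big\}.$$
For $\lambda'>0$ and $x\ge0$ we have $Cs_{j^*}\sqrt x-\lambda'x/2\le C^2s_{j^*}^2/(2\lambda')$. Therefore
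$$\max_k\Big\{|\Theta_{j^*k}-\theta_0|-\tfrac12\lambda'\widehat D_k'\Big\}\le C\min\Big\{(\bar w_{k^*}'+\eta')s_{j^*}+\frac{s_{j^*}^2}{\lambda'},\ w_{j^*}\Big\}.\tag{11}$$
This also holds for $\lambda'=0$, by the second term of the minimum. The symmetric bound holds along column $k^*$.

Take $\vartheta=\theta_0$. Combining (11) with $|\widehat\Theta_{jk}-\Theta_{jk}|\le\Xi_n$ and $\widehat D_{j^*}\le C\bar w_{j^*}^2$ gives $\Delta\le\Xi_n+C\mathcal E_{j^*k^*}$. The same bound holds for $\Delta'$. This proves (5).

**Step 3: The hyperbola.** Drop the indices and choose
$$\lambda=\tau e'/e,\qquad \lambda'=\tau e/e'.\tag{12}$$
We have $\bar w\le e$, $s\le\tau e$, $\bar w'\le e'$ and $s'\le\tau e'$. So each of $\lambda\bar w^2$, $\lambda'\bar w'^2$, $s'^2/\lambda$, $s^2/\lambda'$, $\bar ws'$ and $\bar w's$ is at most $\tau ee'$. Thus $\mathcal E\le6r(\tau)$, which proves (6). □

### A.3 Tools for the lower bounds

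We use Le Cam's argument in the following form. Suppose that $\theta_0$ is constant on the support of each of two priors on $\mathcal C$, and that the two values differ by $d$. If the induced laws of the estimator's inputs are at total variation distance less than $1/2$, then $\mathfrak M_n(\mathcal C)\ge d/2$. Libraries are padded to size $M$ by repetition.

**Latent models.** Let $K$ be a $3\times3$ matrix whose absolute entries sum to at most $1/3$. Let $\mathbf h,\mathbf q\in\mathbb R^3$ have $\ell_1$ norm at most one. Give $(x,z,u,v)\in\{\pm1\}^3\times\{\pm1\}^3\times\{\pm1\}^2$ the density
$$1+z^\top Kx+u\,z^\top K\mathbf h+v\,\mathbf q^\top Kx\tag{13}$$
with respect to the uniform law. This density is nonnegative, $x$ and $z$ are each uniform, and
$$\mathbb E[x\mid z]=K^\top z,\quad \mathbb E[z\mid x]=Kx,\quad \mathbb E[u\mid z]=z^\top K\mathbf h,\quad \mathbb E[v\mid x]=\mathbf q^\top Kx.$$
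Hence $h_0=\mathbf h^\top x$ and $q_0=\mathbf q^\top z$ solve (1), and $\theta_0=\mathbf q^\top K\mathbf h$.

**Scrambling.** Cut $[0,1]$ into $8N$ equal cells, with $N\ge n$. A *labeling* $\pi$ assigns a point of $\{\pm1\}^3$ to each cell and uses each point $N$ times. Given labelings $\pi$ and $\pi'$, draw $(x,z,U,V)$ from (13). Then draw $X$ and $Z$ independently and uniformly from $\pi^{-1}(x)$ and $\pi'^{-1}(z)$.

For functions of the latent variables, conditioning on $X$ is equivalent to conditioning on $x=\pi(X)$, and likewise for $Z$. So composing the solutions and the library functions with the labelings yields an instance of (8) with the same target and the same errors.

**Lemma 2 (Scrambling hides the latent variables).** *Let $F$ and $G$ be functions on $\{\pm1\}^3$. Suppose two latent models give the same law to the view $(F(x),G(z),u,v)$. Draw $\pi$ and $\pi'$ independently and uniformly. Then the two laws of $(W_1,\dots,W_n,F\circ\pi,G\circ\pi')$ are within $2n^2/N$ in total variation.*

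*Proof.* Draw the latent sample first; it is independent of the labelings. Modify the experiment by drawing the cells of $X_1,\dots,X_n$ without replacement, and likewise those of $Z_1,\dots,Z_n$. This changes each law by at most $2\sum_i(i-1)/N\le n^2/N$.

Given the latent sample, the $X$ side and the $Z$ side are independent. Consider the configuration formed by $F\circ\pi$ and the cells of $X_1,\dots,X_n$. Its conditional law is invariant under permutations of the cells. It is supported on configurations in which the $n$ cells are distinct, the level sets of $F\circ\pi$ have their prescribed sizes, and the $i$th cell has value $F(x_i)$. Permutations act transitively on these configurations, so the law is uniform on them.

This law depends on the latent sample only through $(F(x_i))_{i\le n}$. The same argument applies to the $Z$ side, and positions within cells are independent and uniform. The modified experiment is therefore a fixed randomization of the $n$ views, and its law is the same in both models. □

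**A family of models.** Let $0<\sigma\le(w+\eta)/100$ and $\kappa=\mathbf 1\{w>\eta\}$. Then $\sigma\le w/50\le s/50$ if $\kappa=1$, and $\sigma\le\eta/50$ if $\kappa=0$. Let $\kappa'\in\{0,1\}$, with $\sigma\le w'/50$ if $\kappa'=1$. For $\beta,\gamma\in[0,1/2]$, set
$$K=\sigma\begin{pmatrix}1&\kappa'&0\\ \kappa&0&-2\kappa/s\\ 0&-2\kappa'/s'&0\end{pmatrix},\qquad \mathbf h=\beta\begin{pmatrix}1\\0\\ \kappa s\end{pmatrix},\qquad \mathbf q=\gamma\begin{pmatrix}1\\0\\ \kappa's'\end{pmatrix},\tag{14}$$
where an entry with zero numerator is zero. The absolute entries of $K$ sum to at most $7/50$. Direct multiplication gives
$$g_0=\sigma\beta(z_1-\kappa z_2),\qquad \alpha_0=\sigma\gamma(x_1-\kappa'x_2),\qquad \theta_0=\sigma\beta\gamma.$$
For numbers $b_j\in[0,1/2]$, use the primal library
$$h_j=b_jx_1,\qquad g_j=\kappa\sigma b_j(z_1+z_2).\tag{15}$$
It has two properties.

**(P1)** *It meets the primal budgets whenever $\beta$ is one of the $b_j$.* Since $Th_j=\sigma b_j(z_1+\kappa z_2)$, the first stages are exact if $\kappa=1$, and have error at most $\sigma\le\eta$ if $\kappa=0$. The candidate with $b_j=\beta$ has strong error $\kappa\beta s\le s$ and weak error $2\kappa\sigma\beta\le w$.

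**(P2)** *The law of the view $(x_1,\kappa(z_1+z_2),u,v)$ does not depend on $\beta$.* The only term of (13) involving $\beta$ is $u\sigma\beta(z_1-\kappa z_2)$. Under the uniform law, its conditional mean given the view is zero.

### A.4 Proof of Theorem 2

**Step 1: Upper bound.** Take $\zeta=1/8$, so that $t\asymp\sqrt{\log M/n}$. Set $\lambda=s'/(w+t)$ if $(w+\eta)s'<w'$, and $\lambda=0$ otherwise. Define $\lambda'$ symmetrically, and let $\Lambda$ be this single point.

For the good pair, the first and third terms of $\mathcal E_{jk}$ sum to at most $3t+3\min\{(w+\eta)s',w'\}$. The other two terms are bounded symmetrically. Theorem 1 and $\Xi_n\le Ct$ give the upper bound with probability at least $3/4$.

If $w=s$ and $w'=s'$, the claimed rate has order $t+ss'+\eta s'+\eta's$, which (7) attains.

**Step 2: The mixed terms.** We may assume $w+\eta>0$. Use (14) with
$$\sigma=(w+\eta)/100,\qquad \kappa'=0,\qquad \gamma=\tfrac12\min(s',w'/\sigma).$$
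Use (15) with $b_j\in\{0,1/2\}$, and the dual library $q_k=\alpha_k=0$. The dual first stages are exact. The dual strong error is $\gamma\le s'$ and the dual weak error is $\sigma\gamma\le w'$. By (P1), both $\beta=0$ and $\beta=1/2$ give instances in $\mathcal C$.

All library functions are fixed functions of the view in (P2). By Lemma 2, the two laws of the estimator's inputs become arbitrarily close as $N\to\infty$. The targets differ by
$$\sigma\gamma/2\ge\min\{(w+\eta)s',w'\}/400.$$
This gives the first mixed term. Problem (8) is symmetric under exchanging $(X,V)$ with $(Z,U)$, because $\theta_0=\mathbb E[Vh_0(X)]=\mathbb E[Uq_0(Z)]$. This gives the second.

**Step 3: The sampling term.** Let $\chi_1,\dots,\chi_M$ be the Rademacher functions on $[0,1]$, and put $\sigma^2=\log M/(32n)$. Let $X$ be uniform. Let $Z=X$ with probability $\sigma$, and let $Z$ be an independent uniform variable otherwise. Define $P_{jk}$ by
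$$\Pr(U=u,V=v\mid X,Z)=\tfrac14\{1+u\sigma\chi_j(Z)+v\sigma\chi_k(X)\},\qquad u,v=\pm1.$$
Here $T\chi_l=T^*\chi_l=\sigma\chi_l$. So $h_0=\chi_j$, $q_0=\chi_k$ and $\theta_0=\sigma\mathbf 1\{j=k\}$. With both libraries equal to $(\chi_l,\sigma\chi_l)_{l\le M}$, these instances belong to $\mathcal C$ for all budgets.

Let $P_0$ have the same law of $(X,Z)$, with $U$ and $V$ independent fair signs. The one-observation likelihood ratios with respect to $P_0$ satisfy
$$\mathbb E_0[L_{jk}L_{j'k'}]=1+\sigma^2\big(\mathbf 1\{j=j'\}+\mathbf 1\{k=k'\}\big).$$
Draw $j$ uniformly. Take $k=j$ under one prior and $k=j+1$ modulo $M$ under the other. Each mixture has $\chi^2$ divergence from $P_0^n$ equal to
$$\frac{(1+2\sigma^2)^n-1}{M}\le\frac{M^{1/16}-1}{M}\le\frac1{16}.$$
The two mixtures are therefore within $1/4$ of each other in total variation, and $\mathfrak M_n(\mathcal C)\ge\sigma/2$. The largest of the three lower bounds is at least one third of their sum. □

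### A.5 Proof of Theorem 3

**Step 1: Construction.** Put $\sigma=\min(w+\eta,w'+\eta')/100$, which we may assume is positive. Use (14) with $\kappa'=\mathbf 1\{w'>\eta'\}$. Let the $b_j$ range over $\mathcal B=\{0,\frac16,\frac13,\frac12\}$. Use the primal library (15) and the dual library
$$q_k=b_kz_1,\qquad \alpha_k=\kappa'\sigma b_k(x_1+x_2).$$
By (P1) and its mirror image, every $(\beta,\gamma)\in\mathcal B^2$ gives an instance in $\mathcal C$.

A separate rule returns $\hat h=\hat\beta x_1$ and $\hat q=\hat\gamma z_1$ for some real $\hat\beta$ and $\hat\gamma$. Then
$$\Theta(\hat h,\hat q)-\theta_0=\sigma(\gamma\hat\beta+\beta\hat\gamma-\hat\beta\hat\gamma-\beta\gamma)=-\sigma(\hat\beta-\beta)(\hat\gamma-\gamma).\tag{16}$$

**Step 2: Both choices are wrong with constant probability.** Draw $\beta$, $\gamma$ and the labelings independently and uniformly. By (P2) and Lemma 2, for each $\gamma$ the four conditional laws of $\hat\beta$ given $\beta$ are within $2n^2/N$ of one another. The four events $\{|\hat\beta-b|<1/12\}$, $b\in\mathcal B$, are disjoint. Hence
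$$\Pr(|\hat\beta-\beta|<1/12)\le1/4+2n^2/N.$$
The same bound holds for $\hat\gamma$. By (16) and a union bound, the absolute drift is at least $\sigma/144$ with probability at least $1/2-4n^2/N$. Take $N\ge40n^2$. Some instance in the support of the prior then has probability at least $2/5$.

**Step 3: Converse.** Let $j^*$ be the good primal candidate. By Lemma 1, $\widehat D_{\tilde j}\le\widehat D_{j^*}\le C\bar w_{j^*}^2$, and therefore
$$w_{\tilde j}\le C(\bar w_{j^*}+\eta).\tag{17}$$
The same holds for $\tilde k$. By (3), the drift is at most $2B\min(w_{\tilde j},w_{\tilde k}')$. □

### A.6 Proof of Theorem 4

Put $\varepsilon=n^{-1/8}$.

**Step 1: Lower bound.** For $\iota\in\{0,1\}$, use (13) with
$$K=\frac1{15}\begin{pmatrix}\varepsilon^3&\varepsilon^2&0\\ \varepsilon^2&0&-\iota\\ 0&-\iota&0\end{pmatrix},\qquad \mathbf h=\mathbf q=\begin{cases}\frac12(0,\varepsilon,0)^\top,&\iota=0,\\ \frac12(1,0,\varepsilon^2)^\top,&\iota=1.\end{cases}$$
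In both models $K\mathbf h=K^\top\mathbf q=(\varepsilon^3/30,0,0)^\top$. Thus $\theta_0=\iota\varepsilon^3/60$.

Use the candidates $\{0,x_1/2\}$ and $\{0,z_1/2\}$ with exact first stages. These first stages do not depend on $\iota$, and they involve only $x_1,x_2,z_1,z_2$.

- If $\iota=0$, the zero candidates have strong error $\varepsilon/2$ and weak error $\varepsilon^3/30$.
- If $\iota=1$, the nonzero candidates have strong error $\varepsilon^2/2$ and weak error $\varepsilon^2/30$.

Both instances therefore belong to $\mathcal U_n$. Their densities differ only in the terms $z_2x_3$ and $z_3x_2$, so the view $(x_1,x_2,z_1,z_2,u,v)$ has the same law under both. Lemma 2 gives $\mathfrak M_n(\mathcal U_n)\ge\varepsilon^3/120$.

**Step 2: Upper bound.** Take $\zeta=1/8$ and $\tau=1/\varepsilon$, so that $t\asymp\varepsilon^4$. Drop the indices of the good pair. Since $w'\le s'\le2$ and $w\le s\le2$,
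$$(\bar w+\eta)s'+(\bar w'+\eta')s\le C\varepsilon^4,\qquad \bar w\bar w'\le\bar w(s'+t)\le C\varepsilon^4.$$
If $\min(w,w')\ge\varepsilon^3$, then $s,s'\le\varepsilon$. Consequently
$$r(\tau)\le\tau\bar w\bar w'+ss'/\tau+C\varepsilon^4\le C\varepsilon^3.$$
Otherwise, by symmetry, we may assume $w<\varepsilon^3$. Choose $\lambda=\varepsilon^3/\bar w^2$ and $\lambda'=\bar w^2/\varepsilon^5$, a point of $\Lambda_\tau$. The four terms of $\mathcal E$ are at most $\varepsilon^3$, $C\varepsilon^3$, $C\varepsilon^4$ and $w<\varepsilon^3$, respectively. In both cases Theorem 1 and $\Xi_n\le Ct$ give the result. □

### A.7 Proof of Theorem 5

Changing the fixed value of $\zeta$ alters $t$, $e_j$, $e_k'$ and $r_{jk}$ only by constant factors. So (6) gives $|\hat\theta-\theta_0|\le\Xi_n+o_p(n^{-1/2})$. Since $\log M=o(n)$, Hoeffding's inequality also gives
$$\max_{j,k}|\hat\sigma_{jk}^2-\operatorname{Var}(\phi_{jk})|\to_p0.\tag{18}$$

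**Step 1: Coverage.** Let $x=\log(2M^2/\delta)$ and $\bar\sigma^2=\max_{j,k}\operatorname{Var}(\phi_{jk})$. By Bernstein's inequality, with probability at least $1-\delta$,
$$\Xi_n\le\bar\sigma\sqrt{2x/n}+Cx/n.$$
Here $x/n\to0$, while $x$ and $\bar\sigma$ are bounded away from zero. Since $\sqrt2<2$, part (i) follows from (18).

**Step 2: Fluctuations around the true score.** We have
$$\phi_{jk}-\phi_0=m(W,h_j-h_0)-q_kA(W,h_j-h_0)+(q_k-q_0)\{U-A(W,h_0)\},$$
so $\|\phi_{jk}-\phi_0\|\le C(s_j+s_k')$. By Bernstein's inequality, with probability at least $1-\zeta$, for all $j$ and $k$,
$$|(P_n-P)(\phi_{jk}-\phi_0)|\le C\{t(s_j+s_k')+t^2\}.\tag{19}$$
Work on this event and on that of Lemma 1.

**Step 3: Asymptotic linearity.** Apply (10) with $\vartheta=P_n\phi_0$ and the penalties (12) for the pair $(j^*,k^*)$. For each $k$,
$$|\widehat\Theta_{j^*k}-\vartheta|-\lambda'\widehat D_k'\le\Big[|\Theta_{j^*k}-\theta_0|-\tfrac12\lambda'\widehat D_k'\Big]+\Big[|(P_n-P)(\phi_{j^*k}-\phi_0)|-\tfrac12\lambda'\widehat D_k'\Big].$$
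By (11), the first bracket is at most $Cr_{j^*k^*}$. The same bound holds for $\lambda\widehat D_{j^*}$. For the second bracket, note that (9) gives $w_{j^*}\le\varrho_n$ for large $n$, and consider two cases.

- If $w_k'\le\varrho_n$, then (19) bounds the bracket by $C\{t\,\omega(\varrho_n)+t^2\}=o(n^{-1/2})$.
- If $w_k'>\varrho_n$, then Lemma 1 and (9) give $\widehat D_k'\ge c\varrho_n^2$ for large $n$. Also $\lambda'\ge t/e_{k^*}'$, because $\tau\ge1$ and $e_{j^*}\ge t$. The bracket is then at most $t(C-c\varrho_n^2/e_{k^*}')$, which is eventually negative by (9).

Thus $\Delta\le o(n^{-1/2})$, and symmetrically $\Delta'\le o(n^{-1/2})$. Since $\zeta$ was arbitrary, $\hat\theta=P_n\phi_0+o_p(n^{-1/2})$. The central limit theorem gives the stated limit.

**Step 4: Variance estimation.** By (17) and (9), the weak errors of $\tilde j$ and $\tilde k$ are at most $\varrho_n$ with probability tending to one. On that event $\|\phi_{\tilde j\tilde k}-\phi_0\|\le C\omega(\varrho_n)\to0$. Together with (18), this gives $\hat\sigma_{\tilde j\tilde k}\to_p\sigma_0$. □
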